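# Weakest-Witness Bounds for Combining Inferred Updates from Relative Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When Plackett-Luce scores come from item embeddings and a uniformly random query, a comparison of one item pair is evidence about other pairs. We ask how reliable such *inferred updates* remain when many are combined. We prove that any number of agreeing comparisons are together at least as reliable as the weakest one, however they depend on each other, and we find the exact worst case when their strengths differ. We then prove a jury theorem for noisy comparisons that may disagree: every monotone antisymmetric vote errs no more often than a single duel of the lowest admitted quality. Finally, we show that pooling the updates from subsets of size $n_s$ inflates the worst-case error by a factor of order $\sqrt{\ln n_s}$, and that normalizing each pair removes this loss.

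## 1 Introduction

Learning from relative feedback is expensive when each item has to be played before it can be discarded (Saha & Gopalan, 2019). Item embeddings offer a shortcut: if $i$ beats $k$ and $j$ resembles $i$, then $j$ probably beats $k$. Anonymous (n.d.) quantifies this by a first-order conditional probability $p_{jk|ik}$, taken over a random query. Their algorithm *Dynamic Elimination by Correlation* (*DEBC*) adds up these inferred updates to eliminate unplayed items.

Adding them up needs justification. All updates depend on the same query, so their mistakes are dependent and do not average out. For general events, two observations can each support a hypothesis and together refute it, and a majority can err twice as often as any of its members. Anonymous (n.d.) gives a bound for two comparisons and relies on simulation beyond that. This suggests the question: *if each inferred update is reliable on its own, how unreliable can their combination be?*

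We call a pair used as evidence a *witness*, and we call $\eta=1-p_{jk|ik}$ its first-order error. We make four contributions.

1. For any number of agreeing witnesses with errors in $[\eta_{\min},\eta_{\max}]\subset[0,\frac12)$, we bound the combined error by $\eta_{\min}/(1-2(\eta_{\max}-\eta_{\min}))\le\eta_{\max}$. We extend the weakest-witness bound to posteriors after adaptive subset plays.
2. We determine the exact worst case given $\eta_{\min}$, $\eta_{\max}$ and the probability of the evidence.
3. We prove a sharp bound for all monotone antisymmetric votes over noisy duels, at every sharpness and every error margin.
4. We show that the pooling rule of *DEBC* has worst-case long-run error $\Theta(\min\{1,\eta\sqrt{\ln n_s}\})$, whereas a normalized rule on the same plays has error at most $\eta$.

## 2 Related Work

Correlated items in preference bandits are studied by Sui et al. (2017) and Saha & Ghoshal (2022). Our model and the notion of inferred updates come from Anonymous (n.d.). For two witnesses, their Lemma 3 bounds the error by $\eta_{\min}/(1-\eta_{\max})$; that case can also be computed exactly from the area of a spherical triangle. For more witnesses they argue, from simulations with equal first-order probabilities, that the mean first-order probability is a conservative estimate. We prove this for equal probabilities and disprove it for unequal ones.

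The failure of separately favourable evidence to combine is known as the corroboration paradox (Wagner, 2013). For Gaussian sign events, classical positive results restrict the dependence among the witnesses. If all correlations are nonnegative, association (Pitt, 1982) bounds the combined error by $\frac12$. Under the stronger assumption of total positivity (Karlin & Rinott, 1980), further evidence never hurts. We assume nothing about correlations among witnesses, and we know of no earlier bound in this generality that is uniform in their number.

For dependent voters, a majority errs at most twice as often as the average voter, and the factor two is attained even by equally accurate voters. Refinements use disagreement rates (Masegosa et al., 2020) or assume a competence condition on the joint law of the votes (Theisen et al., 2023). Häggström et al. (2006) show that any monotone antisymmetric rule other than a weighted majority can be wrong almost surely while each voter is right more often than not. In the embedding model we obtain the factor one, relative to the weakest admitted voter, for all monotone antisymmetric rules. For noiseless sign votes this follows quickly from Gaussian concentration about the median, and we claim no novelty for that case. The difficulty lies in treating the shared query and the logistic noise together.

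Our tools are classical: spherical and Gaussian isoperimetry (Lévy, 1951; Borell, 1975; Sudakov & Tsirelson, 1978), symmetrization on slices (Baernstein & Taylor, 1976; Ehrhard, 1983), and the inequality of Moore & Shannon (1956) in the form of Esary & Proschan (1963).

## 3 Preliminaries and Problem Setup

**Notation** We write $\sigma(x)=1/(1+e^{-x})$ and $\mathrm{logit}=\sigma^{-1}$. The standard normal density and distribution function are $\phi$ and $\Phi$.

**Feedback Model** Items are unit vectors $\mathbf v_i\in\mathbb R^d$ with $d\ge3$. The query $\mathbf q$ is uniform on the unit sphere, and the scores are $\theta_i=e^{\beta\mathbf q\cdot\mathbf v_i}$ for a sharpness $\beta>0$. Given $\mathbf q$, plays are independent, and $i$ wins a set $G$ with probability $\theta_i/\sum_{h\in G}\theta_h$. A *duel* is a play of two items, and $p_{ik}=\theta_i/(\theta_i+\theta_k)$.

**Witnesses** Fix a target pair $(j,k)$ with $\mathbf v_j\ne\mathbf v_k$. Let $\mathbf u$ be the unit vector along $\mathbf v_j-\mathbf v_k$, and let $H=\{p_{jk}>\frac12\}=\{\mathbf q\cdot\mathbf u>0\}$. The witnesses are pairs $(i_r,k_r)$, $r=1,\dots,z$, with repetitions allowed. Put

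$$\mathbf a_r=\beta(\mathbf v_{i_r}-\mathbf v_{k_r})\neq\mathbf 0,\qquad E_r=\{\mathbf a_r\cdot\mathbf q>0\},\qquad \eta_r=\Pr(H^c\mid E_r)=\frac{\angle(\mathbf a_r,\mathbf u)}{\pi}.$$

The last equality is the classical angle formula, and $\eta_r=1-p_{jk|i_rk}$ when $k_r=k$. We assume $\eta_r<\frac12$ throughout; a witness with $\eta_r>\frac12$ can be reversed. The smallest and largest $\eta_r$ are $\eta_{\min}$ and $\eta_{\max}$.

**Performance Objective** For agreeing witnesses we bound $\Pr(H^c\mid E)$, where $E=\bigcap_rE_r$. This is one minus the $z$-order conditional probability of Anonymous (n.d.).

For a rule that selects $j$ or $k$, let $\mathrm{err}_\gamma$ be the probability that it selects the worse item and $|\mathbf q\cdot\mathbf u|>\gamma$. With $\gamma=\ln\frac{1+2\epsilon}{1-2\epsilon}\big/(\beta|\mathbf v_j-\mathbf v_k|)$, this is the probability that the selected item is not $\epsilon$-optimal within the pair.

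## 4 Combining Agreeing Witnesses

### 4.1 A bound for all orders

**Theorem 1 (Weakest-witness bound)** *For any number of witnesses in any dimension,*

$$\Pr(H^c\mid E)\le\frac{\eta_{\min}}{1-2(\eta_{\max}-\eta_{\min})}\le\eta_{\max}.\tag{1}$$

**Proof (sketch)** The event $E$ is preserved by every displacement in a circular cone around $\mathbf u$. Rearranging each latitude of the sphere into a cap keeps this property and reduces the problem to a circle. There, each misleading query forces a whole arc of correct queries into $E$. Appendices A and B.1 contain the full argument.

**Remarks** The minimum first-order probability is therefore always a conservative estimate. The mean is not, however high the probabilities are. Take witnesses in one plane through $\mathbf u$ and on the same side of $\mathbf u$, one with error $\eta_{\max}$ and $z-1$ with error $\eta_{\min}\in(0,\eta_{\max})$. The combined error is $\eta_{\min}/(1-\eta_{\max}+\eta_{\min})$ for all $z\ge2$, while the mean error tends to $\eta_{\min}$.

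### 4.2 The exact worst case

Let $\eta_{\min}>0$, $\kappa_1=\cot(\pi\eta_{\min})$ and $\kappa_2=\cot(\pi\eta_{\max})$. For independent standard normal $X,Y$ and $t\ge0$, define

$$\Omega_t=\{Y+\kappa_1X>0,\ Y+\kappa_2X>t\},\qquad V(t)=\Pr(\Omega_t),\qquad N(t)=\Pr(\Omega_t,\ X<0).$$

**Theorem 2 (Exact worst case)**

1. *There is a unique $t\ge0$ with $\Pr(E)=V(t)$, and $\Pr(H^c\mid E)\le N(t)/V(t)$.*
2. *For every $t\ge0$ there is a sequence of instances with the given $\eta_{\min},\eta_{\max}$ and all $k_r=k$, along which $\Pr(E)\to V(t)$ and $\Pr(H^c\mid E)\to N(t)/V(t)$. Hence the supremum of the error over all instances is $\Gamma=\sup_{t\ge0}N(t)/V(t)$.*
3. *$\Gamma$ is at least an absolute positive constant times the middle term of (1). For fixed $\eta_{\min}$, $\Gamma\to\frac12$ as $\eta_{\max}\uparrow\frac12$.*

**Proof (sketch)** We take the query to be Gaussian and slice $E$ orthogonally to $\mathbf u$. Isoperimetry shows that the slices grow at least as fast as those of some $\Omega_t$. For sharpness, many nearly parallel witnesses imitate one constraint with threshold $t$. See Appendix B.2.

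**Remarks** Part 3 shows that weak agreeing witnesses can turn an almost certain inference into a coin flip. Agreement among good witnesses has the opposite effect, the more so the less likely it was in advance.

**Corollary 1 (Unlikely agreement)** *If $\Pr(E)=\Phi(-\tau)$, then $\Pr(H^c\mid E)\le\eta_{\max}\,e^{-\kappa_2^2\tau^2/2}$.*

### 4.3 Observed subset plays

A learner sees winners and not the events $E_r$. Consider a history of $T$ adaptively chosen subset plays, each of at least two items. Let $L(\mathbf q)$ be the product of the probabilities of the observed winners. Then $\mathrm{BF}=\mathbb E[L(\mathbf q)]/L(\mathbf 0)$ is the Bayes factor of the model against uniformly random winners.

**Theorem 3 (Posterior error)** *If every (winner, loser) pair in the history has first-order error at most $\eta\in(0,\frac12)$, then*

$$\Pr(H^c\mid\text{history})\le\eta+\frac{1/2-\eta}{\mathrm{BF}}.$$

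*If these pairs also satisfy $|\mathbf a_r|\ge b>0$, then $\mathrm{BF}\ge c_{d,\eta}\,\big(2\sigma(\tfrac b2\cos\pi\eta)\big)^T$, where $c_{d,\eta}>0$ depends only on $d$ and $\eta$.*

**Proof (sketch)** The argument for Theorem 1 applies to every superlevel set of $L$ above the level $L(\mathbf 0)$. See Appendix B.3.

## 5 Combining Witnesses by Voting

### 5.1 Duels

We now let the witnesses disagree. Each is played once as a duel, and $x_r\in\{0,1\}$ indicates that $i_r$ wins. A *vote* is a coordinatewise nondecreasing function $f:\{0,1\}^z\to\{0,1\}$ with $f(\mathbf 1-x)=1-f(x)$. It selects $j$ when $f(x)=1$.

Examples include recursive majorities and weighted majorities with ties broken by $x_1$. On a fixed schedule of duels, comparing the *DEBC* estimate of $p_{jk}$ with $\frac12$ is a weighted majority.

Our benchmark is one duel whose vector $\mathbf a_0$ has length $b$ and makes angle $\pi\eta$ with $\mathbf u$. Following that duel gives error

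$$R_\gamma(b,\eta)=2\,\mathbb E\big[\sigma(\mathbf a_0\cdot\mathbf q)\,\mathbf 1(\mathbf q\cdot\mathbf u<-\gamma)\big].$$

As $b\to\infty$, this tends to

$$R_\gamma(\infty,\eta)=\frac1\pi\int_0^{\pi\eta}\Big(1-\frac{\gamma^2}{\sin^2\psi}\Big)_+^{(d-2)/2}d\psi\le\eta.\tag{2}$$

**Theorem 4 (Jury theorem for inferred updates)** *Let $\eta\in(0,\frac12)$, $b>0$ and $\gamma\ge0$. Suppose that $\eta_r\le\eta$ and $|\mathbf a_r|\ge b$ for all $r$.*

1. *Every vote has $\mathrm{err}_\gamma\le R_\gamma(b,\eta)$. The single witness $\mathbf a_0$ gives equality.*
2. *If each $x_r$ is instead the majority outcome of $m$ duels, with $m$ odd, then every vote has $\mathrm{err}_\gamma\le R_\gamma(b\sqrt m/4,\eta)\le R_\gamma(\infty,\eta)+\frac4b\sqrt{d/m}$.*
3. *For any weights $w_r>0$, selecting $j$ exactly when $\sum_rw_r(p_{i_rk_r}-\frac12)>0$ has $\mathrm{err}_\gamma\le R_\gamma(\infty,\eta)$.*

**Proof (sketch)** Raising the log-odds of every duel by $\delta$ raises the log-odds of a vote by at least $\delta$. This property survives the reduction to a circle. There we use two reflections to match each query at which the vote is worse than the benchmark with one at which it is better by at least as much. Appendices A and B.4 contain the full argument.

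### 5.2 Larger subsets

Suppose that $G=\{k,i_1,\dots,i_z\}$ is played repeatedly, with $j\notin G$ and $n_s=z+1$. *DEBC* keeps weighted win counts $W_{jk}$ and $W_{kj}$ (Anonymous, n.d., Algorithm 3). A win by $i_r$ increases $W_{jk}-W_{kj}$ by a weight $w_r>0$ determined by the embeddings. A win by $k$ decreases it by $\sum_rw_r$. In the long run this *pooled rule* prefers $j$ when

$$\sum_rw_r(\theta_{i_r}-\theta_k)>0.\tag{3}$$

**Theorem 5 (Cost of pooling)** *Let $\eta\in(0,\frac12)$. Over all dimensions, sharpness values and instances with $\eta_r\le\eta$, the supremum of $\mathrm{err}_0$ for rule (3) is $\Theta(\min\{1,\eta\sqrt{\ln n_s}\})$, with absolute constants.*

**Proof (sketch)** At high sharpness, (3) prefers $j$ as soon as any one item is better than $k$. Its error is then governed by a Gaussian maximum. See Appendix B.5.

**Remarks** The loss can be avoided without further plays. Let $P_{i_rk}$ be the fraction won by $i_r$ among the plays won by $i_r$ or $k$. It converges to $p_{i_rk}$. By Theorem 4(3), the sign of $\sum_rw_r(P_{i_rk}-\frac12)$ has long-run error at most $\eta$ for every $n_s$.

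## 6 Conclusion

Under a uniform query, agreeing witnesses and votes over duels are as reliable as the weakest admitted witness. This suggests two changes to inferred updates: admit only witnesses whose first-order error is below a threshold, and normalize each pair before combining.

Our guarantees concern one inferred comparison and average over the query, and Theorem 4 assumes a fixed schedule. They do not amount to a PAC proof for the whole of *DEBC*. Adaptive schedules in Theorem 4 and a sharp finite-sample form of Theorem 3 remain open.

## References

Anonymous. Dynamic elimination for PAC optimal item selection from relative feedback. Manuscript under double-blind review, n.d.

A. Baernstein and B. A. Taylor. Spherical rearrangements, subharmonic functions, and \*-functions in n-space. *Duke Mathematical Journal*, 43, 1976.

C. Borell. The Brunn-Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30, 1975.

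A. Ehrhard. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53, 1983.

J. D. Esary and F. Proschan. Coherent structures of non-identical components. *Technometrics*, 5, 1963.

O. Häggström, G. Kalai, and E. Mossel. A law of large numbers for weighted majority. *Advances in Applied Mathematics*, 37, 2006.

S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis*, 10, 1980.

P. Lévy. *Problèmes concrets d'analyse fonctionnelle*. Gauthier-Villars, 1951.

A. Masegosa, S. Lorenzen, C. Igel, and Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. In *NeurIPS*, 2020.

E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262, 1956.

L. D. Pitt. Positively correlated normal variables are associated. *Annals of Probability*, 10, 1982.

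A. Saha and S. Ghoshal. Exploiting correlation to achieve faster learning rates in low-rank preference bandits. In *AISTATS*, 2022.

A. Saha and A. Gopalan. PAC battling bandits in the Plackett-Luce model. In *Algorithmic Learning Theory*, 2019.

V. N. Sudakov and B. S. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics*, 9, 1978.

Y. Sui, V. Zhuang, J. W. Burdick, and Y. Yue. Multi-dueling bandits with dependent arms. arXiv:1705.00253, 2017.

R. Theisen, H. Kim, Y. Yang, L. Hodgkinson, and M. W. Mahoney. When are ensembles really effective? arXiv:2305.12313, 2023.

C. G. Wagner. The corroboration paradox. *Synthese*, 190, 2013.

## A Two Inequalities on the Sphere

Fix $\alpha\in(0,\pi/2)$. Let $\mathbf x_\perp$ be the component of $\mathbf x$ orthogonal to $\mathbf u$, and put

$$\Lambda(\mathbf x)=(\mathbf x\cdot\mathbf u)\cos\alpha-|\mathbf x_\perp|\sin\alpha .$$

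If $\Lambda(\mathbf x)\ge0$ then $\mathbf x\cdot\mathbf u\ge0$. Cauchy-Schwarz therefore gives

$$\mathbf a\cdot\mathbf x\ge|\mathbf a|\,\Lambda(\mathbf x)\qquad\text{whenever }\angle(\mathbf a,\mathbf u)\le\alpha\text{ and }\Lambda(\mathbf x)\ge0.\tag{4}$$

Let $T_\delta(p)=\sigma(\mathrm{logit}\,p+\delta)$, with $T_\delta(0)=0$ and $T_\delta(1)=1$. For $b\ge0$, call a Borel function $L$ from the sphere to $[0,1]$ *$b$-monotone* if

$$L(\mathbf q')\ge T_{b\Lambda(\mathbf q'-\mathbf q)}(L(\mathbf q))\qquad\text{whenever }\Lambda(\mathbf q'-\mathbf q)\ge0.$$

Call $L$ *antisymmetric* if $L(-\mathbf q)=1-L(\mathbf q)$ almost everywhere.

### A.1 Reduction to a circle

Fix a unit vector $\mathbf e\perp\mathbf u$ and discard the null set $\mathrm{span}(\mathbf u,\mathbf e)$. Write $\mathbf q=s\mathbf u+\sqrt{1-s^2}\,\omega$, with $\omega$ in the unit sphere of $\mathbf u^\perp$, and let $\vartheta=\angle(\omega,\mathbf e)\in(0,\pi)$. Let $\nu$ be the uniform law of $\omega$, and let $c(\vartheta)$ be the $\nu$-measure of a cap of angular radius $\vartheta$. Define

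$$L^*(\mathbf q)=\max\{\lambda\in[0,1]:\ \nu(L(s,\cdot)\ge\lambda)\ge c(\vartheta)\}.$$

The function $L^*$ depends only on $(s,\vartheta)$ and is nonincreasing in $\vartheta$. Since $c(\vartheta)$ is uniform on $(0,1)$, the functions $L^*$ and $L$ have the same distribution on each latitude $s$. The map $L\mapsto L^*$ preserves order and takes indicators to indicators.

**Lemma 1 (Symmetrization)** *If $L$ is $b$-monotone, so is $L^*$. If $L$ is antisymmetric, so is $L^*$.*

**Proof** We use spherical isoperimetry: if $K$ is compact and $\nu(K)\ge c(\vartheta_0)>0$, then the closed angular $\chi$-neighbourhood of $K$ has measure at least $c(\min\{\pi,\vartheta_0+\chi\})$.

Take $\mathbf q=(s,\omega)$ and $\mathbf q'=(s',\omega')$ with $\Lambda_0=\Lambda(\mathbf q'-\mathbf q)\ge0$. Put $\lambda=L^*(\mathbf q)$ and $\chi=\angle(\omega,\omega')$. For $0<\vartheta_0<\vartheta$, choose a compact $K\subseteq\{L(s,\cdot)\ge\lambda\}$ with $\nu(K)\ge c(\vartheta_0)$.

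For points on the latitudes $s$ and $s'$, the value of $\Lambda$ at their difference is nonincreasing in the angle between their $\omega$-coordinates. Hence $L(s',\cdot)\ge T_{b\Lambda_0}(\lambda)$ on the closed $\chi$-neighbourhood of $K$. Letting $\vartheta_0\uparrow\vartheta$ and using the triangle inequality gives

$$\nu\big(L(s',\cdot)\ge T_{b\Lambda_0}(\lambda)\big)\ge c(\min\{\pi,\vartheta+\chi\})\ge c(\vartheta').$$

Thus $L^*(\mathbf q')\ge T_{b\Lambda_0}(\lambda)$.

Now let $L$ be antisymmetric. For almost every $s$, the functions $L^*(s,\omega)$ and $1-L^*(-s,-\omega)$ have the same distribution. Both are nonincreasing in $\vartheta$, so they agree almost everywhere. ■

Condition on the component $\zeta$ of $\mathbf q$ orthogonal to $\mathbf u$ and $\mathbf e$. Almost surely $0<|\zeta|<1$, and $\mathbf q$ is then uniform on a circle of radius $\rho=\sqrt{1-|\zeta|^2}$. For $\psi\in(0,\pi)$ put

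$$\mathbf x(\psi)=\rho(-\sin\psi\,\mathbf u+\cos\psi\,\mathbf e),\qquad \ell(\psi)=b\rho\sin(\alpha-\psi),$$

$$L_-(\psi)=L^*(\zeta+\mathbf x(\psi)),\qquad L_+(\psi)=L^*(\zeta-\mathbf x(\psi)).$$

So $L_-$ describes the half circle in $H^c$, and $L_+$ the half circle in $H$. If $2\alpha\le\psi+\psi'\le\pi$, then

$$\Lambda(-\mathbf x(\psi')-\mathbf x(\psi))=2\rho\cos\tfrac{\psi-\psi'}2\,\sin\big(\tfrac{\psi+\psi'}2-\alpha\big)=\rho\sin(\psi-\alpha)+\rho\sin(\psi'-\alpha)\ge0.$$

For $b$-monotone $L$, Lemma 1 therefore gives

$$\ell(\psi)+\ell(\psi')\le0\quad\text{and}\quad L_+(\psi')\ge T_{-\ell(\psi)-\ell(\psi')}(L_-(\psi))\qquad\text{if }2\alpha\le\psi+\psi'\le\pi.\tag{5}$$

Monotonicity in $\vartheta$ gives

$$L_-(\psi)\le L_-(\pi-\psi)\qquad\text{if }\psi>\pi/2.\tag{6}$$

### A.2 Events

**Lemma 2 (Monotone events)** *Suppose that $\mathbf 1_A$ is $0$-monotone and $A\subseteq\{\mathbf a\cdot\mathbf q>0\}$, where $\angle(\mathbf a,\mathbf u)=\alpha_1\le\alpha$. Then*

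$$\Pr(A\cap H^c)\le\frac{\alpha_1}{\pi-2\alpha+2\alpha_1}\Pr(A)\le\frac\alpha\pi\Pr(A).$$

**Proof** Choose $\mathbf e$ so that $\mathbf a$ is a positive multiple of $\cos\alpha_1\mathbf u+\sin\alpha_1\mathbf e$, and let $L=\mathbf 1_A$. Passing to $L^*$ changes neither probability. The hemisphere $\{\mathbf a\cdot\mathbf q>0\}$ meets each latitude in a cap around $\mathbf e$, so $L^*$ vanishes almost everywhere outside it. On almost every circle, $L_-$ thus vanishes almost everywhere outside $(0,\alpha_1)$.

Let $B=\{\psi\in(0,\alpha_1):L_-(\psi)=1\}$ have length $\mu$, and suppose $\mu>0$. By (5), $L_+=1$ on the set $[2\alpha,\pi]-B\subseteq(0,\pi)$. By the one-dimensional Brunn-Minkowski inequality, this set has length at least $\pi-2\alpha+\mu$.

The share of $\{L^*=1\}$ on this circle that lies in $H^c$ is therefore at most $\mu/(\pi-2\alpha+2\mu)$. This expression is increasing in $\mu$, and $\mu\le\alpha_1\le\alpha$. Circles with $\mu=0$ contribute nothing to $H^c$. Integrating over $\zeta$ finishes the proof. ■

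### A.3 Randomized decisions

**Lemma 3 (Two reflections)** *Let $L$ be $b$-monotone and antisymmetric, and let $\mathbf a_0=b(\cos\alpha\,\mathbf u+\sin\alpha\,\mathbf e)$. For every $\gamma\ge0$,*

$$\mathbb E[L(\mathbf q)\mathbf 1(\mathbf q\cdot\mathbf u<-\gamma)]\le\mathbb E[\sigma(\mathbf a_0\cdot\mathbf q)\mathbf 1(\mathbf q\cdot\mathbf u<-\gamma)].$$

**Proof** Replacing $L$ by $L^*$ leaves the left side unchanged, and $\mathbf a_0\cdot(\zeta+\mathbf x(\psi))=\ell(\psi)$. Put $g=L_--\sigma(\ell)$. It suffices to show, on almost every circle, that

$$\int_0^\pi g(\psi)\,\mathbf 1(\rho\sin\psi>\gamma)\,d\psi\le0.\tag{7}$$

The function $L^*$ is antisymmetric and is unchanged by $\zeta\mapsto-\zeta$. On almost every circle, then, $L_+=1-L_-$ outside a null set $Z$. Put $D=\mathrm{logit}\,L_--\ell\in[-\infty,\infty]$, which has the same sign as $g$. For $\psi'\notin Z$, (5) becomes

$$D(\psi')\le-D(\psi)\qquad\text{if }2\alpha\le\psi+\psi'\le\pi.\tag{8}$$

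Let $P$ be the set $\{D>0\}$ with the null sets $Z$, $2\alpha-Z$ and $\pi-Z$ removed. Taking $\psi'=\psi$ in (8) shows that $P$ misses $[\alpha,\pi/2]$. We give each $\psi\in P$ a partner $\psi'$ with

$$g(\psi')\le-g(\psi)\qquad\text{and}\qquad\sin\psi'\ge\sin\psi.\tag{9}$$

*Case 1: $\psi<\alpha$.* Take $\psi'=2\alpha-\psi$. Then $\ell(\psi')=-\ell(\psi)$, so (8) gives $L_-(\psi')\le1-L_-(\psi)$ and hence $g(\psi')\le-g(\psi)$. Also $\sin\psi'-\sin\psi=2\cos\alpha\sin(\alpha-\psi)>0$.

*Case 2: $\psi>\pi/2$.* Take $\psi'=\pi-\psi$, which has the same sine. Write $\Delta=D(\psi)$. By (6) and (8),

$$\ell(\psi)+\Delta\le\mathrm{logit}\,L_-(\psi')\le\ell(\psi')-\Delta ,$$

so $\Delta$ is finite. For $0\le y\le\Delta$ we have $\ell(\psi)+y\le\ell(\psi')-y$, and by (5) these two numbers have a nonpositive sum. Hence $|\ell(\psi)+y|\ge|\ell(\psi')-y|$. Since $\sigma'$ is even and decreasing on $[0,\infty)$,

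$$g(\psi)=\int_0^\Delta\sigma'(\ell(\psi)+y)\,dy\le\int_0^\Delta\sigma'(\ell(\psi')-y)\,dy\le-g(\psi').$$

*Partners are distinct.* Suppose that $\psi_1<\alpha$ and $\psi_2>\pi/2$ in $P$ share a partner $\psi'$. Then $\alpha<\psi'<\pi/2$, so $\psi_1+\psi_2=\pi+2\alpha-2\psi'$ lies in $(2\alpha,\pi)$. By (8), $D(\psi_1)$ and $D(\psi_2)$ cannot both be positive, a contradiction.

The partner map is thus injective and preserves length. Its image is disjoint from $P$, because $g<0$ there. By (9), $P$ and its image together contribute at most zero to (7). Elsewhere $g\le0$ almost everywhere. ■

## B Proofs

### B.1 Proof of Theorem 1

The case $\eta_{\max}=0$ is immediate. Otherwise take $\alpha=\pi\eta_{\max}$. The set $E$ is open and contains $\mathbf u$, so $\Pr(E)>0$. By (4), $\mathbf 1_E$ is $0$-monotone. Apply Lemma 2 with $\mathbf a$ the vector of a witness whose error is $\eta_{\min}$. ■

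### B.2 Proof of Theorem 2 and Corollary 1

Put $\alpha_1=\pi\eta_{\min}$ and $\alpha_2=\pi\eta_{\max}$. The events $E$ and $H$ depend only on the direction of the query, so we may take the query to be standard Gaussian.

**Part 1** The function $V$ is continuous and decreases strictly from $V(0)=(\pi-\alpha_2+\alpha_1)/2\pi$ to $0$. The strongest and weakest witnesses make an angle of at least $\alpha_2-\alpha_1$ with each other. Hence $0<\Pr(E)\le V(0)$, which determines $t$.

Let $C_s=\{\mathbf y\in\mathbf u^\perp:s\mathbf u+\mathbf y\in E\}$, and let $F(s)$ be its Gaussian measure. Gaussian isoperimetry states that the $h$-neighbourhood of a set of measure $\Phi(x)$ has measure at least $\Phi(x+h)$. For $s<s'$, (4) with $\alpha=\alpha_2$ shows that $C_{s'}$ contains the $\kappa_2(s'-s)$-neighbourhood of $C_s$. Therefore

$$F(s')\ge\Phi\big(\Phi^{-1}(F(s))+\kappa_2(s'-s)\big).$$

The strongest witness also gives $F(s)\le\Phi(\kappa_1s)$.

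If $F(0)=0$, then $\Pr(E\cap H^c)=0$ and we are done. Otherwise $F(0)=\Phi(-t_0)$ for some $t_0\ge0$. The two inequalities show that $F(s)$ is at most

$$\Phi(\min\{\kappa_1s,\ \kappa_2s-t_0\})=\Pr(\Omega_{t_0}\mid X=s)$$

for $s<0$, and at least this value for $s>0$. Consequently

$$\Pr(E\cap H^c)\le N(t_0),\qquad\Pr(E\cap H)\ge(V-N)(t_0).$$

Both $N$ and $V-N$ are nonincreasing. If $t_0\ge t$, the first inequality gives $\Pr(E\cap H^c)\le N(t)$. If $t_0<t$, the second gives $\Pr(E\cap H^c)\le V(t)-(V-N)(t)=N(t)$.

**Part 2** Any unit directions $\mathbf n_r$ with $\mathbf n_r\cdot\mathbf u>0$ are realized as witnesses $(i_r,k)$ by the unit vectors

$$\mathbf v_j=\mathbf u,\qquad\mathbf v_k=-\mathbf u,\qquad\mathbf v_{i_r}=-\mathbf u+2(\mathbf n_r\cdot\mathbf u)\mathbf n_r.\tag{10}$$

Write the query as $(X,Y,Z_1,\dots,Z_M)$, with $X$ along $\mathbf u$. For large $M$ put $h=t/\sqrt{2\ln M}<1$, and take the witnesses

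$$Y+\kappa_1X>0\qquad\text{and}\qquad\sqrt{1-h^2}\,Y+\kappa_2X-hZ_r>0\quad(r=1,\dots,M).$$

The first has error $\eta_{\min}$ and the others have error $\eta_{\max}$. As $M\to\infty$, we have $h\to0$ and $h\max_rZ_r\to t$ in probability. Hence $\Pr(E)\to V(t)$ and $\Pr(E\cap H^c)\to N(t)$.

**Part 3** The middle term of (1) is $U=\alpha_1/(\pi-2\alpha_2+2\alpha_1)<\frac12$. If $\kappa_2\ge1$, then $\alpha_2\le\pi/4$ and

$$\frac{N(0)}{V(0)}=\frac{\alpha_1}{\pi-\alpha_2+\alpha_1}\ge\frac{\alpha_1}\pi\ge\frac U2.$$

If $\kappa_2<1$, take $t=1/\kappa_2$ and $\mu=\min\{1,t/\kappa_1\}$. Since $\tan\alpha_1\ge\alpha_1$ and $\tan\alpha_2\ge1/(\pi-2\alpha_2)$, we have $\mu\ge U$. The set $\Omega_t$ contains $\{-\mu<X<0,\ Y>t+\kappa_2\}$. Therefore

$$N(t)\ge\mu\,\phi(1)\,\Phi(-t-\kappa_2),\qquad V(t)\le\Phi\Big(\frac{-t}{\sqrt{1+\kappa_2^2}}\Big)\le\Phi\Big(-t+\frac{\kappa_2}2\Big).$$

Integrating the standard bound $\phi(x)/\Phi(-x)\le x+1$, valid for $x\ge0$, over $[t-\kappa_2/2,\ t+\kappa_2]$ gives $N(t)/V(t)\ge\phi(1)e^{-9/2}U$.

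Finally, fix $\kappa_1$ and $t$, and let $\kappa_2\to0$. The limiting event lies in $\{Y>t\}$ and contains $\{Y>t,\ -t/\kappa_1<X<0\}$. So $\liminf\Gamma\ge\Pr(-t/\kappa_1<X<0)$, which tends to $\frac12$ as $t\to\infty$. Theorem 1 gives $\Gamma\le U<\frac12$. ■

**Proof of Corollary 1** The slice comparison in Part 1 used $F(s)\le\Phi(\kappa_1s)$ only for $s\le0$. It therefore remains valid with $\kappa_1$ replaced by $\kappa=\kappa_2$. Then $V(0)=\frac12\ge\Pr(E)$, and the set $\Omega_t$ of measure $\Pr(E)$ is a half-plane at distance $\tau$ from the origin.

Use polar coordinates, with $x$ the tangent of the angle from the normal of this half-plane. This gives

$$\Pr(H^c\mid E)\le\frac{\int_\kappa^\infty e^{-\tau^2x^2/2}\frac{dx}{1+x^2}}{2\int_0^\infty e^{-\tau^2y^2/2}\frac{dy}{1+y^2}}=e^{-\kappa^2\tau^2/2}\,\frac{\int_0^\infty e^{-\tau^2y^2/2}J(y)\frac{dy}{1+y^2}}{2\int_0^\infty e^{-\tau^2y^2/2}\frac{dy}{1+y^2}}.$$

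Here we substituted $x^2=\kappa^2+y^2$, and

$$J(y)=\frac{y}{\sqrt{\kappa^2+y^2}}\cdot\frac{1+y^2}{1+\kappa^2+y^2}$$

is increasing. Since $e^{-\tau^2y^2/2}$ is nonincreasing in $y$, Chebyshev's integral inequality bounds the last ratio of integrals by its value at $\tau=0$. That value is $\alpha_2/\pi=\eta_{\max}$. ■

### B.3 Proof of Theorem 3

The learner's choices depend on $\mathbf q$ only through past winners, so the posterior density is proportional to $L$. Take $\alpha=\pi\eta$ and $L_0=L(\mathbf 0)$.

Each play contributes to $L$ a factor $(1+\sum_re^{-\mathbf a_r\cdot\mathbf q})^{-1}$, with the sum over its (winner, loser) pairs. Hence $L$ is $0$-monotone by (4), and $\ln L$ is concave on $\mathbb R^d$. The gradient $\mathbf g$ of $\ln L$ at $\mathbf 0$ is a positive combination of the $\mathbf a_r$, so $\mathbf g\ne\mathbf 0$ and $\angle(\mathbf g,\mathbf u)\le\alpha$. By concavity, $\{L>\lambda\}\subseteq\{\mathbf g\cdot\mathbf q>0\}$ for all $\lambda\ge L_0$.

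Applying Lemma 2 to these sets and integrating over $\lambda$ gives

$$\mathbb E[(L-L_0)_+\mathbf 1_{H^c}]\le\eta\,\mathbb E[(L-L_0)_+].$$

Reflecting a point of $H^c$ in $\mathbf u^\perp$ does not decrease $L$, so

$$\mathbb E[\min\{L,L_0\}\mathbf 1_{H^c}]\le\tfrac12\,\mathbb E[\min\{L,L_0\}].$$

Adding the two inequalities yields $\mathbb E[L\mathbf 1_{H^c}]\le\eta\,\mathbb E[L]+(\frac12-\eta)L_0$, which is the first claim.

For the second, let $c_{d,\eta}=\Pr(\Lambda(\mathbf q)\ge\frac12\cos\alpha)$. It is positive because $\Lambda(\mathbf u)=\cos\alpha$. On this event, (4) gives $\mathbf a_r\cdot\mathbf q\ge y$ for all $r$, where $y=\frac b2\cos\alpha$. A play of $n\ge2$ items then multiplies $L/L_0$ by at least $n/(1+(n-1)e^{-y})\ge2\sigma(y)$. ■

### B.4 Proof of Theorem 4

Take $\alpha=\pi\eta$, and let $L(\mathbf q)$ be the probability of selecting $j$ given $\mathbf q$. If $L$ is antisymmetric, then $\mathrm{err}_\gamma=2\,\mathbb E[L\,\mathbf 1(\mathbf q\cdot\mathbf u<-\gamma)]$. So it suffices to check the hypotheses of Lemma 3.

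**Part 1** Let $h(\mathbf y)=\mathbb E f(x)$ for independent bits with means $\sigma(y_r)$. The function $h$ is coordinatewise nondecreasing, takes values in $(0,1)$, and satisfies $h(-\mathbf y)=1-h(\mathbf y)$. Call $r$ pivotal if flipping $x_r$ changes $f(x)$. Subadditivity of variance over independent coordinates gives the Moore-Shannon inequality

$$\sum_r\partial_rh=\sum_r\sigma(y_r)\sigma(-y_r)\Pr(r\text{ is pivotal})\ge\mathrm{Var}\,f(x)=h(1-h).$$

Hence raising every $y_r$ by at least $\delta\ge0$ raises $\mathrm{logit}\,h$ by at least $\delta$. By (4), $L(\mathbf q)=h(\mathbf a_1\cdot\mathbf q,\dots,\mathbf a_z\cdot\mathbf q)$ is $b$-monotone. It is also antisymmetric.

**Formula (2)** By dominated convergence, $R_\gamma(\infty,\eta)=2\Pr(\mathbf a_0\cdot\mathbf q>0,\ \mathbf q\cdot\mathbf u<-\gamma)$. On the circles of Appendix A.1, this event is $\{\psi<\alpha,\ \rho\sin\psi>\gamma\}$. The formula follows from $\Pr(\rho>y)=(1-y^2)_+^{(d-2)/2}$.

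**Part 2** Let $h_m(y)$ be the probability that the majority of $m$ independent bits with mean $\sigma(y)$ is $1$. This is the distribution function of the median of $m$ logistic variables. Its density is proportional to $(\sigma(y)\sigma(-y))^{(m+1)/2}$, which is even and log-concave. The hazard rate $h_m'/(1-h_m)$ is therefore nondecreasing, and by symmetry $(\mathrm{logit}\,h_m)'\ge2h_m'(0)$ everywhere.

Let $S$ be a sum of $m$ independent uniform signs. Differentiating the binomial probabilities gives $h_m'(0)=\frac14\mathbb E|S|$. Hölder's inequality gives

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{m/3}.$$

So $\mathrm{logit}\,h_m$ is odd and has slope at least $\sqrt m/4$. Composing it with $h$ shows that $L$ is antisymmetric and $(b\sqrt m/4)$-monotone.

For the last inequality of Part 2, note that $\sigma(y)\le\mathbf 1(y>0)+e^y\mathbf 1(y\le0)$. For $d\ge3$, a coordinate of $\mathbf q$ has density at most $\sqrt{d/2\pi}$. Hence $R_\gamma(b',\eta)\le R_\gamma(\infty,\eta)+\sqrt d/b'$ for every $b'>0$.

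**Part 3** The function $\sum_rw_r(\sigma(\mathbf a_r\cdot\mathbf q)-\frac12)$ is odd, real analytic and positive at $\mathbf u$. Its zero set on the sphere is thus null, and the indicator $L$ of its positive set is antisymmetric. By (4), and because $T_\delta$ fixes $0$ and $1$, $L$ is $b'$-monotone for every $b'$. Apply Lemma 3 and let $b'\to\infty$. ■

### B.5 Proof of Theorem 5

Put $\alpha=\pi\eta$ and $t=\tan\alpha$.

**Upper bound** Rule (3) is correct whenever every $\mathbf a_r\cdot\mathbf q$ has the sign of $\mathbf q\cdot\mathbf u$. This event depends only on the direction of the query, which we take to be Gaussian. Then $\mathbf a_r\cdot\mathbf q$ is a positive multiple of $X-t_rY_r$, where $0\le t_r\le t$ and the $Y_r$ are standard normal and jointly independent of $X=\mathbf q\cdot\mathbf u$.

Let $M=\max\{0,Y_1,\dots,Y_z\}$. The Gaussian maximal inequality gives $\mathbb EM\le\sqrt{2\ln n_s}$, so

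$$\mathrm{err}_0\le2\Pr(0<X\le tM)\le2t\,\phi(0)\,\mathbb EM\le2t\sqrt{\ln(n_s)/\pi}.$$

For $\eta\le\frac14$ we have $t\le4\eta$. For $\eta>\frac14$ the bound $\mathrm{err}_0\le1$ suffices.

**Lower bound** Use (10) with $\mathbf n_r=\cos\alpha\,\mathbf u+\sin\alpha\,\mathbf e_r$, where the $\mathbf e_r$ are orthonormal in $\mathbf u^\perp$. Rule (3) reads $\sum_rw_r(e^{\mathbf a_r\cdot\mathbf q}-1)>0$. As $\beta\to\infty$, it converges almost everywhere to the rule $\max_r\mathbf n_r\cdot\mathbf q>0$.

The limiting error is at least $\Pr(-tM'<X<0)$, where $M'$ is the maximum of $z$ independent standard normals and is independent of $X$. There is an absolute constant $c>0$ with $\Pr(M'\ge c\sqrt{\ln(z+1)})\ge c$ for all $z\ge1$. Since $t\ge\eta$, the limiting error is at least an absolute constant times $\min\{1,\eta\sqrt{\ln n_s}\}$. ■
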